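# Vanilla gradient descent for spectral compressive sensing can be trapped with nearly $K^2$ samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guarantees for recovering $K$ complex exponentials by gradient descent on a factored Hankel matrix require a number of samples quadratic in $K$. Convex recovery needs only a nearly linear number. We show that the factored method can fail almost up to the quadratic size. For a square Hankel matrix and odd $K$ between constant multiples of $\sqrt N\log N$ and $N/\log N$, we construct an undamped signal of length $N$ with optimal incoherence and condition number $O(\sqrt N)$. Each entry is observed independently with probability $1-\Theta(N^{-1/2})$. With probability bounded below by an absolute constant, vanilla gradient descent from the spectral initialization then stays in a spurious basin forever, for all step sizes below a constant multiple of $1/\sigma_1$. The failure persists under the usual incoherence projection, small complex noise and perturbation of the starting point. For a related signal with bounded condition number, the objective has a spurious local minimizer with constant probability at the same sample size.

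**Index Terms**—Spectral compressive sensing, low-rank Hankel matrix completion, gradient descent, spurious local minima, lower bounds.

## I. INTRODUCTION

A spectrally sparse signal observed in noise has the form
$$x_j=x_j^\star+\varepsilon_j,\qquad x^\star_j=\sum_{k=1}^K b_kz_k^j,\qquad j=0,\dots,N-1,\tag{1}$$
with distinct poles $|z_k|\le1$ and nonzero amplitudes $b_k$. It is undamped if all $|z_k|=1$. Spectral compressive sensing asks for $x^\star$ given about $M$ randomly chosen entries of $x$. The Hankel matrix of $x^\star$ has rank $K$, so this is a structured matrix completion problem. We write $\mu$ for the incoherence of that matrix and $\kappa$ for its condition number.

The convex method EMaC of Chen and Chi [1] succeeds with $O(\mu K\log^4N)$ samples, whatever $\kappa$ is. Nonconvex methods are faster, but their guarantees ask for more data. Cai, Wang and Wei need $O(\mu\kappa^6K^2\log^2N)$ samples for fast iterative hard thresholding [2] and $O(\mu^2\kappa^2K^2\log N)$ for projected gradient descent (PGD) [3]. Wu, Yang and Xu [4] remove the projection and state a guarantee for vanilla gradient descent (VGD) with $O(\mu^2\kappa^{11}K^2\log^2N)$ samples. Later Newton-like and Hankel–Toeplitz methods [5], [6] keep the factor $K^2$.

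Nearly linear dependence on the rank is known in neighboring models. These include Hankel recovery from Gaussian measurements [7] and unstructured completion with a multiscale initialization [8]. Cai, Lu and You [8, Theorem 3.4] also show that the ordinary spectral estimator can be inaccurate for ill-conditioned unstructured matrices. Their lower bound concerns the starting point only, and an inaccurate start need not cause failure. Indeed, suitably regularized matrix completion has no spurious local minima once there are enough samples [9]. Spurious minima have been constructed for unstructured completion with specially designed observation patterns [10].

We know of no earlier result showing that the Hankel objective of [3], [4] traps gradient descent under random sampling, in a range where convex recovery succeeds. This paper gives one.

### Our Contributions

First, we construct a signal with $\mu=1$ and $\kappa=O(\sqrt N)$ on which VGD fails with constant probability, although $M$ can be as large as a constant times $K^2/\log^2K$. The Hankel matrix is square and the sampling ratio is $1-\Theta(N^{-1/2})$. It follows that any sufficient sample size of the form $K^a\kappa^b\,\mathrm{polylog}(N)$ has $a+b\ge2$.

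Second, the failure is stable. It is caused by a barrier in the loss, taken over all complex factors. It therefore persists when the signal, the noise and the starting point are slightly perturbed. It also affects PGD with any valid projection radius.

Third, under the same sampling, spurious local minimizers occur for a signal with $\mu=1$ and $\kappa=O(1)$. Thus a general guarantee that this objective has no spurious minima requires $\Omega(K^2/\log^2K)$ samples, even for well-conditioned signals.

The mechanism is specific to Hankel matrices. A missing sample $x_m$ frees a whole anti-diagonal, and a wrong value there uses up about $m$ units of rank. We arrange the frequencies so that this cost has a well at a nonzero error, and so that zero filling lands in the well.

### Notations and Organization

We write $[N]=\{0,\dots,N-1\}$ and $t_+=\max(t,0)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|\cdot\|_{2,\infty}$ is the largest row norm. Inner products and gradients refer to $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^HY)$. For an orthogonal projection $P$, we put $P^\perp=I-P$.

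The letter $C$ denotes positive absolute constants that may change from line to line. We use one small absolute constant $\delta$, on which $C$ never depends. First $\delta$ is taken small enough, and then $N$ large enough.

Section II contains preliminaries. Section III gives the algorithm, the signals and the theorems. Section IV derives the theorems from three propositions, Section V proves the key lemmas, and Section VI concludes. The propositions are proved in the appendices.

## II. PRELIMINARIES

Let $N=2n-1$ and $\mathcal Hx=(x_{i+j})_{i,j\in[n]}$. The matrix $X_\star=\mathcal Hx^\star$ has nonzero singular values $\sigma_1\ge\dots\ge\sigma_K$, and $\kappa=\sigma_1/\sigma_K$. As in [1], [4], it is *$\mu$-incoherent* if the $n\times K$ Vandermonde matrix $A=(z_k^j)$ satisfies $A^HA\succeq (n/\mu)I$. The value $\mu=1$ is the best possible.

For $\Gamma\subseteq[N]$, let $\mathcal G_\Gamma$ replace each anti-diagonal with index in $\Gamma$ by its mean, and all other entries by zero. This is an orthogonal projection. With $\omega_j=\min(j+1,N-j)$,
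$$\|\mathcal G_\Gamma Y\|_F^2=\sum_{j\in\Gamma}\frac1{\omega_j}\Big|\sum_{a+b=j}Y_{ab}\Big|^2.\tag{2}$$

Let $\zeta=e^{2\pi \mathrm i/n}$ and $g_k=n^{-1/2}(\zeta^{jk})_{j\in[n]}$, where $-n/2<k\le n/2$. Define the cyclic reflections $(R_mu)_j=u_{(m-j)\bmod n}$, and put $R=R_0$. Then
$$x_j^\star=\frac1n\sum_ka_k\zeta^{jk}\quad\Longrightarrow\quad X_\star=\Big(\sum_ka_kg_kg_k^H\Big)R.\tag{3}$$
If all $a_k\geq 0$, this signal is undamped, it has $\mu=1$, and its singular values are the $a_k$.

A set of frequencies is *symmetric* if it is invariant under $k\mapsto-k$ modulo $n$. The projection onto the corresponding vectors $g_k$ is real, has constant diagonal, and commutes with every $R_m$.

Besides the Eckart–Young theorem, we use three standard facts.

* **Mirsky's inequality [11].** $\sum_i|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_*$.
* **Matrix Chernoff inequality [12].** Let $W$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$, with $\|\mathbb EW\|\le\theta$. Then $\mathbb P(\|W\|\ge t)\le d(e\theta/t)^{t/L}$ for $t\ge e\theta$.
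* **Doob's inequality for running averages.** For i.i.d. nonnegative variables $\xi_j$, $\mathbb P\big(\sup_kk^{-1}\sum_{j<k}\xi_j>t\big)\le\mathbb E\xi_0/t$.

## III. THE ALGORITHM AND MAIN RESULTS

### A. Objective function and algorithm

Each index belongs to the observed set $\Omega$ independently with probability $p$, and $M=pN$. For $Z=\begin{bmatrix}Z_U\\Z_V\end{bmatrix}\in\mathbb C^{2n\times K}$, put $X(Z)=Z_UZ_V^H$. The objective of [4] is
$$f(Z)=\frac12\big\|\mathcal A^{1/2}\big(X(Z)-\mathcal Hx\big)\big\|_F^2+\frac18\|Z_U^HZ_U-Z_V^HZ_V\|_F^2,\tag{4}$$
where
$$\mathcal A=(\mathcal I-\mathcal G_{[N]})+p^{-1}\mathcal G_\Omega .$$
The first part of $\mathcal A$ penalizes non-Hankel matrices and the second fits the data. This operator annihilates the range of $\mathcal G_{\Omega^c}$, and
$$\mathcal I-\mathcal G_{\Omega^c}\preceq\mathcal A\preceq p^{-1}\mathcal I.\tag{5}$$

Let $\mathcal P_\beta$ be the projection onto the convex set $\{\|Z\|_{2,\infty}\le\beta\}$.

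> **Algorithm 1.** Let $U\Sigma V^H$ be a rank-$K$ truncated SVD of $p^{-1}\mathcal G_\Omega\mathcal Hx$, and set $Z^{\rm sp}=\begin{bmatrix}U\Sigma^{1/2}\\V\Sigma^{1/2}\end{bmatrix}$. Starting from $Z^0=\mathcal P_\beta(Z^{\rm sp})$, iterate
> $$Z^{t+1}=\mathcal P_\beta\big(Z^t-\eta_t\nabla f(Z^t)\big).$$
> The estimate $x^t$ is the vector of anti-diagonal means of $X(Z^t)$.

The choice $\beta=\infty$ gives VGD. A finite $\beta$ gives PGD for (4), whose analysis requires $\beta^2\ge\mu K\sigma_1/n$. We call such a radius *valid*.

### B. Construction of the signals

Throughout, $K$ is odd and
$$\delta^{-1}\sqrt n\log n\le K\le\frac{\delta n}{\log n},\qquad q:=1-p=\frac{\delta}{\sqrt n}.\tag{6}$$
Fix
$$r=2\cdot10^5,\quad S=8r,\quad B=2S^2,\quad m_0=\lfloor\sqrt n\rfloor,\quad \ell=\lceil4\log n\rceil,\quad k_0=\lceil2\ell n/m_0\rceil .$$
The *flat signal* is (3) with the following amplitudes on five symmetric bands.

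| Band | Frequencies | Amplitude $a_k$ |
|---|---|---|
| $\mathcal K_0$ | $\lvert k\rvert\le k_0$ | $3$ |
| $\mathcal K_1$ | $k_0<\lvert k\rvert\le k_0+w$ | $3$ |
| $\mathcal K_2$ | $k_0+w<\lvert k\rvert\le k_0+2w$ | $0$ if $r$ divides $k$, otherwise $B$ |
| $\mathcal K_3$ | $k_0+2w<\lvert k\rvert\le k_0+2w+K_3/2$ | $1$ |
| $\mathcal K_4$ | all others | $0$ |

Here $K_i$ is the number of nonzero amplitudes in $\mathcal K_i$. We take the largest $w$ with $K_0+K_1+K_2\le K-4m_0$, and set $K_3=K-K_0-K_1-K_2$. Then $K_3$ is even. By (6),
$$4m_0\le K_3\le4m_0+6,\qquad K/10\le w\le K/2 .$$

The *pulsed signal* adds a short periodic pulse. Let $u_t$ be the uniform probability vector on $\{-t,\dots,t\}\subset\mathbb Z/n\mathbb Z$. With $*$ denoting cyclic convolution, put
$$\phi=100(4m_0+1)\,u_{2m_0}*u_{2m_0}*\big(u_{\lfloor m_0/(2\ell)\rfloor}\big)^{*2\ell},\qquad \hat\phi_k=\sum_{j\in[n]}\phi_j\zeta^{-jk}.$$
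Each $\hat\phi_k$ is a positive multiple of a product of real squares, so it is nonnegative. The pulsed signal has $a_k=3+\hat\phi_k$ on $\mathcal K_0$ and the same amplitudes as the flat signal elsewhere.

Both signals have exactly $K$ components, $\mu=1$ and $\sigma_K=1$. The flat signal has $\kappa=B$. The pulsed signal has $\sigma_1=3+100(4m_0+1)$, so $\sqrt n\le\kappa\le 500\sqrt n$.

### C. Main results

**Theorem 1.** *There are absolute constants $\delta,c,n_0>0$ with the following property. Let $n\ge n_0$, let $K$ be odd, assume (6), and let $x^\star$ be the pulsed signal, which satisfies $\|x^\star\|_\infty\le110$. With probability at least $\delta/6$ over $\Omega$, Algorithm 1 satisfies*
$$\|x^t-x^\star\|_\infty>2\qquad\text{for all }t\ge0.\tag{7}$$
*This holds simultaneously for:*

* *every noise vector $\varepsilon\in\mathbb C^N$ with $\|\varepsilon\|_2\le1/N$;*
* *every valid radius, including $\beta=\infty$;*
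* *all step sizes $0<\eta_t\le c/\sigma_1$;*
* *every choice of the truncated SVD, and every complex perturbation of $Z^{\rm sp}$ of Frobenius norm at most $c$.*

**Theorem 2.** *Under the same assumptions on $n$, $K$ and $p$, let $x^\star$ be the flat signal and let $\varepsilon=0$. With probability at least $\delta/6$, the function $f$ has a local minimizer on $\mathbb C^{2n\times K}$ with value at least $\sqrt n/10$. Its global minimum is $0$.*

**Remark 1.** (1) Take the smallest $K$ allowed by (6). Then $M\ge n\ge K^2/(C'\log^2K)$ for an absolute constant $C'$, and $\kappa\le K$ for both signals.

Suppose a guarantee for VGD or PGD, with step sizes as in Theorem 1, gives failure probability $o(1)$ whenever $\mu=1$ and $M\ge K^a\kappa^b\,\mathrm{polylog}(N)$, where $a,b\ge0$. Theorem 1 forces $a+b\ge2$. So the power of $K$ in [3], [4] can be lowered only if a power of $\kappa$ makes up the difference.

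A guarantee of the same form that excludes spurious local minimizers must have $a\ge2$ for every $b$, by Theorem 2.

(2) For this $K$, EMaC recovers both signals from noiseless samples with probability tending to one [1]. The data therefore determine the signal.

(3) A perturbation of the signal can be regarded as noise. Hence Algorithm 1 also fails on every noiseless $K$-component signal within $\ell_2$ distance $1/N$ of the pulsed signal. This includes complex, damped and off-grid signals.

(4) Theorem 1 does not contradict the guarantee stated in [4], whose sample condition is not met here. Nor does it exclude a convergence guarantee that is linear in $K$ and polynomial in $\kappa$. Our constants are far from optimized, and we make no claim about typical signals or small $N$.

## IV. PROOF OF THEOREMS 1 AND 2

Lemma 2 below provides disjoint events $\mathcal E_m$, for $m_0/2\le m\le m_0$, of total probability at least $\delta/6$. On $\mathcal E_m$ the sample $m$ is missing, and the set $\Gamma$ of other missing samples is sparse. Fix such an $m$ and define
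$$\nu=\frac{2w(m+1)}n,\qquad\lambda=m+1-2\nu.$$
By (6),
$$\frac{K}{C\sqrt n}\le\nu\le\frac{CK}{\sqrt n},\qquad \log n\le C\delta\nu,\qquad\nu\le\frac{\delta(m+1)}{\log n}.\tag{8}$$

Let $J=\mathcal He_m$ be the matrix with ones on anti-diagonal $m$. An error $s\in\mathbb C$ in the missing sample produces the matrix $T(s)$, whose squared distance to rank $K$ we denote by $\Phi(s)$:
$$T(s)=X_\star+sJ,\qquad\Phi(s)=\sum_{i>K}\sigma_i(T(s))^2 .$$

**Proposition 1.** *For both signals, $\sigma_{K+1}(T(s))\le1$ for all $s$. Moreover,*
$$\Phi(s)\ge\lambda-C\log n\quad\text{if }|s|\in\{2,S\},\qquad\Phi(s)\le\lambda-\tfrac34\nu\quad\text{if }40\le|s|\le110 .$$

Informally, each additional unit of rank is paid for by discarding one unit singular value from $\mathcal K_3$. As $|s|$ grows, about $\nu$ singular values in $\mathcal K_1$ decay like $9/|s|$, which lowers the cost. About $\nu$ others, created by the holes in $\mathcal K_2$, grow like $|s|/r$ and raise it again.

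We now transfer this well to the objective. Let $s(Z)$ be the mean of $X(Z)-X_\star$ on anti-diagonal $m$, and let $Y(Z)=X(Z)-T(s(Z))$. For every $s$,
$$\|X(Z)-T(s)\|_F^2=\|Y(Z)\|_F^2+(m+1)|s(Z)-s|^2.\tag{9}$$
Define
$$\mathcal R=\{Z:\ 2<|s(Z)|<S,\ \|Y(Z)\|_F^2<4(m+1)\},\qquad\mathcal U=\{Z\in\overline{\mathcal R}:2f(Z)\le m+1\}.$$

**Proposition 2.** *For both signals, on $\mathcal E_m$ and for $\|\varepsilon\|_2\le1/N$,*
$$2f\ge m/2\ \text{ on }\overline{\mathcal R},\qquad 2f\ge\lambda-\nu/4\ \text{ on }\partial\mathcal R .$$
*The set $\mathcal U$ is compact, and $\|Z\|^2\le C(\sigma_1+\sqrt m)$ on it.*

The spectral point itself may have a large loss because of the factor $p^{-1}$. The next proposition shows that it is close to a point well below the barrier.

**Proposition 3.** *For the pulsed signal, on $\mathcal E_m$ and for $\|\varepsilon\|_2\le1/N$, put $Z'=\sqrt p\,Z^{\rm sp}$. There is an absolute constant $\rho\in(0,1/2]$, independent of $\delta$, such that:*

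*(a) $2f(Z')\le\lambda-2\nu/3$, and the closed Frobenius ball of radius $\rho$ about $Z'$ lies in $\mathcal R$;*

*(b) $\|Z^{\rm sp}-Z'\|_F\le C\delta$ and $\|Z'\|_{2,\infty}^2\le K\sigma_1/n$;*

*(c) $\langle\nabla f(Z),Z-Z'\rangle\ge f(Z)-f(Z')-C\sqrt\nu$ whenever $\|Z-Z'\|_F\le1$.*

We shall write $f=\frac12|\mathbf r|^2$, where
$$\mathbf b(Z)=\Big(\mathcal A^{1/2}X(Z),\ \tfrac12(Z_U^HZ_U-Z_V^HZ_V)\Big),\qquad\mathbf r(Z)=\mathbf b(Z)-(\mathcal A^{1/2}\mathcal Hx,\,0).\tag{10}$$
The map $\mathbf b$ is homogeneous quadratic. Since $p\ge1/2$, we have $|\mathbf b(D)|\le\|D\|_F^2$, and the derivative of $\mathbf r$ at $Z$ has norm at most $C\|Z\|$.

**Proof of Theorem 1.** The bound on $\|x^\star\|_\infty$ is in Lemma 1. Work on $\mathcal E_m$. Since $s(Z^t)=x_m^t-x_m^\star$, it suffices to show that $Z^t\in\mathcal R$ for all $t$.

For the pulsed signal, $\sigma_1$ and $m$ are comparable. By Proposition 2 and (10), $\|Z\|$ and $|\mathbf r(Z)|$ are at most $C\sqrt{\sigma_1}$ within distance $1$ of $\mathcal U$. There the gradient and the Hessian of $f$ have norm at most $C\sigma_1$.

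Suppose that $Z^t$ is within distance $1/2$ of $\mathcal U$, and put $h=Z^{t+1}-Z^t$. For small $c$ we have $\|h\|_F\le\eta_t\|\nabla f(Z^t)\|_F\le\rho/2$, and
$$f(Z^t+\tau h)\le f(Z^t)+\tau\langle\nabla f(Z^t),h\rangle+\frac{\tau^2}{2\eta_t}\|h\|_F^2,\qquad0\le\tau\le1.\tag{11}$$
The projection also gives, for every $Z$ with $\|Z\|_{2,\infty}\le\beta$,
$$\langle\eta_t\nabla f(Z^t)+h,\ Z^{t+1}-Z\rangle\le0.\tag{12}$$

*First stage.* Put $D^t=Z^t-Z'$. By Proposition 3(b), $Z'$ is feasible. Since $\mathcal P_\beta$ is nonexpansive, $\|D^0\|_F\le C\delta+c\le\rho/2$.

Assume that $\|D^t\|_F\le\rho/2$. As $Z'\in\mathcal U$, the estimates above apply. Hence $\|D^{t+1}\|_F\le\rho$ and $Z^{t+1}\in\mathcal R$. Combine (11) at $\tau=1$, (12) at $Z=Z'$, and Proposition 3(c) to obtain
$$f(Z^{t+1})\le f(Z')+C\sqrt\nu+\frac{\|D^t\|_F^2-\|D^{t+1}\|_F^2}{2\eta_t}.$$
By (8), $C\sqrt\nu\le\nu/6$. Therefore either $2f(Z^{t+1})\le\lambda-\nu/3$, or $\|D^{t+1}\|_F\le\|D^t\|_F\le\rho/2$. By induction, the iterates either remain in the ball forever, or remain there until they reach a point of $\mathcal R$ with $2f\le\lambda-\nu/3$.

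*Second stage.* Let $Z^t$ be such a point, so that $Z^t\in\mathcal U$. Taking $Z=Z^t$ in (12) gives $\langle\nabla f(Z^t),h\rangle\le-\|h\|_F^2/\eta_t$. By (11), $f\le f(Z^t)$ on the whole segment from $Z^t$ to $Z^{t+1}$. By Proposition 2 this segment cannot meet $\partial\mathcal R$. Thus $Z^{t+1}$ is again such a point, and induction completes the proof. ∎

**Proof of Theorem 2.** Work on $\mathcal E_m$. Let $Z''$ be the balanced factorization, obtained from an SVD, of a best rank-$K$ approximation of $T(50)$. Proposition 1 and (9) give $Z''\in\mathcal R$. Since $\mathcal AJ=0$ and $q\lambda\le C$,
$$2f(Z'')\le p^{-1}\Phi(50)<\lambda-\nu/4 .$$
By Proposition 2, a minimizer of $f$ on the compact set $\mathcal U$ lies in the open set $\mathcal R$. It minimizes $f$ on $\mathcal R$, so it is a local minimizer. Its value is at least $m/4\ge\sqrt n/10$. A balanced factorization of $X_\star$ has value $0$. ∎

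## V. KEY LEMMAS

Write $x^{\rm fl}$ and $x^{\rm pu}$ for the flat and pulsed signals.

**Lemma 1.** *We have $\|x^{\rm pu}\|_\infty\le110$, and $x^{\rm pu}_j\ge40$ for $0\le j\le m_0$. If the distance from $j$ to $n\mathbb Z$ exceeds $5m_0$, then $|x_j^{\rm pu}-x_j^{\rm fl}|\le n^{-3}$.*

*Proof.* The sequence $(4m_0+1)u_{2m_0}*u_{2m_0}$ is the triangle $(1-|j|/(4m_0+1))_+$. The remaining factor in $\phi$ is a probability vector supported in $[-m_0,m_0]$. Hence $0\le\phi_j\le100$ everywhere, $\phi_j\ge50$ for $|j|\le m_0$, and $\phi$ vanishes outside $[-5m_0,5m_0]$ modulo $n$.

Let $t=\lfloor m_0/(2\ell)\rfloor$ and $|k|>k_0$. The $k$th Fourier coefficient of $u_t$ has modulus at most $n/(2(2t+1)|k|)\le1/2$. So $\hat\phi_k\le100(4m_0+1)4^{-\ell}\le n^{-3}$, and therefore $|x^{\rm pu}_j-x^{\rm fl}_j-\phi_j|\le n^{-3}$. Finally, $|x_j^{\rm fl}|\le BK/n\le1$. ∎

Let $P_i$ be the projection onto the frequencies in $\mathcal K_i$. Let $Q$ be the projection onto the multiples of $r$ in $\mathcal K_2$. The projection onto the range of $X_\star$ is then
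$$P=P_0+P_1+(P_2-Q)+P_3 .$$

**Lemma 2.** *There are disjoint events $\mathcal E_m$, $m_0/2\le m\le m_0$, of total probability at least $\delta/6$, with the following properties. On $\mathcal E_m$ we have $m\notin\Omega$, and $\Gamma=\Omega^c\setminus\{m\}$ satisfies, for both signals and every matrix $Y$,*
$$\|\mathcal G_\Gamma Y\|_F^2\le Cq\|Y\|_*^2,\tag{13}$$
$$\|\mathcal G_\Gamma(PY)\|_F^2+\|\mathcal G_\Gamma(YP)\|_F^2\le C\delta\|Y\|_F^2,\qquad\|\mathcal G_\Gamma(P_3Y)\|_F^2\le\frac{6K_3\log n}{n}\|Y\|_F^2,\tag{14}$$
$$\|\mathcal G_\Gamma X_\star\|_F^2\le C\delta\nu.\tag{15}$$

*Proof.* Let $\mathcal E_m$ be the event that $m\notin\Omega$ and that the following four conditions hold. They concern only indices other than $m$.

(i) No element of $\Gamma$ is within $5m_0$ of $n\mathbb Z$. This fails with probability at most $30\delta$.

(ii) For every $k$, the first $k$ indices contain at most $20qk$ elements of $\Gamma$, and so do the last $k$. By Doob's inequality, this fails with probability at most $1/10$.

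(iii) $\|\mathcal G_\Gamma\mathcal Hx^{\rm fl}\|_F^2\le10qB^2K$. By Markov's inequality, this fails with probability at most $1/10$.

(iv) For $P'\in\{P,P_3\}$, the operator $Y\mapsto P'\mathcal G_\Gamma(P'Y)$ has norm at most $6L\log n$, where $L=\operatorname{rank}(P')/n\ge q$. Since $P'$ has constant diagonal, this operator is a sum of independent positive rank-one operators of norm at most $L$. Its mean has norm at most $q$. The matrix Chernoff inequality in dimension $n^2$ bounds the failure probability by $2n^{-4}$.

Thus $\mathbb P(\mathcal E_m)\ge q/2$. The events are disjoint by (i), and there are at least $\sqrt n/3$ of them. Condition (iv), transposition and (6) give (14). Conditions (i) and (iii), Lemma 1 and (8) give (15).

By the SVD, it suffices to prove (13) for $Y=uv^T$ with unit vectors $u,v$. If $a+b=j$, one of $a,b$ lies in $[j/2,j]$. Hence Cauchy–Schwarz gives
$$\Big|\sum_{a+b=j}u_av_b\Big|^2\le2\sum_{j/2\le i\le j}(|u_i|^2+|v_i|^2).$$
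By (ii), $\sum_{j\in\Gamma\cap[i,2i]}(j+1)^{-1}\le40q$ for each $i$. The indices $j<n$ therefore contribute at most $160q$ to (2). Reversing $u$ and $v$ handles the other indices. ∎

Let $E$ be the projection onto the coordinates $0,\dots,m$. Then $J=ER_m=R_mE$ and $J^2=E$. We write
$$X\approx Y\quad\text{if}\quad\|X-Y\|_*\le C\log n .$$
This relation is preserved under multiplication by matrices of bounded spectral norm. Part (a) of the next lemma is a standard time–frequency concentration estimate. Its proof follows the Hilbert-matrix splitting used for the prolate matrix in [13].

**Lemma 3.** *(a) $P_iE\approx EP_i$ for $0\le i\le4$. (b) $EQE\approx r^{-1}EP_2E$.*

*Proof.* (a) By linearity, it suffices to treat the projection onto a band $\{|k|\le k'\}$ and to bound its block $i\le m<j$. With $d=j-i$, the entries of this block are
$$\frac{\sin((2k'+1)\pi d/n)}{n\sin(\pi d/n)}.$$
The numerator is a combination of two exponentials, each of which multiplies rows and columns by phases. It remains to consider
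$$\frac1{n\sin(\pi d/n)}=\frac1{\pi d}+\frac1{\pi(n-d)}+\frac1n\psi(d/n),$$
where $\psi$ is a fixed smooth function on $[0,1]$.

We have $d=(m-i)+(j-m-1)+1$ and $n-d=i+(n-1-j)+1$. So the first two terms give multiples of rearranged submatrices of the $n\times n$ Hilbert matrix. That matrix is positive definite with trace at most $1+\log n$.

For the third term, extend $\psi$ to a smooth $2$-periodic function. Its Fourier series converges absolutely, and each mode gives a rank-one matrix of norm at most $1$. This term therefore has nuclear norm at most $C$.

(b) We have $\|Eg_k\|_2^2=(m+1)/n$. If $|k-k'|\le r$, then $\|E(g_k-g_{k'})\|_2\le(2\pi rm/n)\|Eg_k\|_2$. Consequently
$$\|E(g_kg_k^H-g_{k'}g_{k'}^H)E\|_*\le Cm^2/n^2\le C/n .$$
Split $\mathcal K_2$ into groups of $r$ consecutive frequencies, with at most $2r$ left over. Each group contains one multiple of $r$. Summing gives $\|EQE-r^{-1}EP_2E\|_*\le C$. ∎

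The barrier height $\nu$ is much smaller than the loss, which is of order $m$. The last lemma shows that the other missing samples are negligible even at this finer scale.

**Lemma 4.** *On $\mathcal E_m$, let $2\le|s|\le S$, let $\operatorname{rank}X\le K$, and suppose that $Y=X-T(s)$ satisfies $\|Y\|_F^2\le4(m+1)$. Then*
$$\|Y\|_F^2\ge m+1-C\nu,\qquad\|\mathcal G_\Gamma Y\|_F^2\le C\delta\big(\nu+(\|Y\|_F^2-\lambda)_+\big).$$

*Proof.* Put $T=T(s)$, $X_3=P_3R$, $X_b=X_\star-X_3$ and $P_b=P-P_3$. For every vector $u$,
$$\begin{aligned}
\|P_bTu\|_2^2&\ge\tfrac12\|X_bu\|_2^2-S^2\|P_bJu\|_2^2,\\
\|P_3Tu\|_2^2&\ge\|P_3u\|_2^2-\|Eu\|_2^2-S^2\|EX_3u\|_2^2,\\
\|P^\perp Tu\|_2^2&\ge4\|Eu\|_2^2-4\|PJu\|_2^2 .
\end{aligned}$$
The second line uses $(X_3u)^HP_3Ju=(EX_3u)^HJu$. Also $\|X_bu\|_2\ge3\|P_bu\|_2$, and $\|EP^\perp u\|_2^2\le2\|Eu\|_2^2+2\|EPu\|_2^2$. Adding these estimates yields
$$T^HT\succeq\Theta+\tfrac14X_b^HX_b+E-\Delta,\tag{16}$$
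where
$$\Theta=P+P^\perp EP^\perp=I-P^\perp E^\perp P^\perp,\qquad \Delta\succeq0,\qquad\operatorname{tr}\Delta\le C\operatorname{tr}(PE)\le C\nu .$$

Let $\Pi$ project onto $(\ker X)^\perp$. Then $\operatorname{tr}\Pi\le K$ and $Y\Pi^\perp=-T\Pi^\perp$. Since $\operatorname{tr}\Theta=K+(m+1)(1-K/n)$,
$$\operatorname{tr}(\Theta\Pi^\perp)=\operatorname{tr}\Theta-\operatorname{tr}\Pi+\|\Pi P^\perp E^\perp\|_F^2\ge m+1-C\nu+\|\Pi P^\perp E^\perp\|_F^2 .$$
Taking the trace of (16) against $\Pi^\perp$, we obtain $\|Y\|_F^2\ge m+1-C\nu+\gamma$, where
$$\gamma=\|Y\Pi\|_F^2+\tfrac14\|X_b\Pi^\perp\|_F^2+\|E\Pi^\perp\|_F^2+\|\Pi P^\perp E^\perp\|_F^2 .$$
This proves the first claim. It also shows that
$$\gamma\le C\nu+(\|Y\|_F^2-\lambda)_+\le Cm .$$

For the second claim, decompose
$$Y=-X_3\Pi^\perp+\big(Y\Pi P-X_b\Pi^\perp\big)+\big(Y\Pi P^\perp E-sJ\Pi^\perp\big)+Y\Pi P^\perp E^\perp .$$
We bound $\|\mathcal G_\Gamma(\cdot)\|_F^2$ on each of the four terms.

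1. The first term has range inside that of $P_3$ and squared Frobenius norm at most $K_3$. By (14) it contributes at most $6K_3^2\log n/n\le C\delta\nu$.
2. The second contributes at most $C\delta\gamma$, again by (14).
3. The third has rank at most $2(m+1)$ and squared Frobenius norm at most $C\gamma$. By (13) it contributes at most $Cqm\gamma\le C\delta\gamma$.
4. The fourth has nuclear norm at most $\|Y\Pi\|_F\|\Pi P^\perp E^\perp\|_F\le\gamma$. By (13) it contributes at most $Cq\gamma^2\le C\delta\gamma$.

The triangle inequality completes the proof. ∎

## VI. CONCLUSION

For square Hankel matrices and a sampling ratio of $1-\Theta(N^{-1/2})$, one missing sample can create a stable spurious basin in the factored objective. This happens with constant probability at a sample size of order $K^2/\log^2K$, even with optimal incoherence and bounded condition number. For a signal whose condition number is of order $\sqrt N$, the spectral initialization enters the basin, and neither VGD nor PGD leaves it.

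Our argument relies on an isolated missing sample near a corner of the matrix. We do not know whether a comparable trap exists at a fixed sampling ratio such as $1/2$, or with probability tending to one.

## APPENDIX A: PROOF OF PROPOSITION 1

*1) Reduction to frequency blocks.* Let $E_i=P_iEP_i$, and let $F_i$ be its spectral projection for $[1/2,1]$. Both commute with $R_m$.

Lemma 3(a) gives $E\approx\sum_iE_i$ and $E_i^2\approx E_i$. Since $|t-1_{\{t\ge1/2\}}|\le2t(1-t)$ on $[0,1]$, we get $E_i\approx F_i$. Moreover, $\operatorname{tr}E_0+\operatorname{tr}E_3\le C\log n$ and $\operatorname{tr}E_1=\operatorname{tr}E_2=\nu$. Hence $E\approx F_1+F_2+F_4$, and the ranks $d_i$ of the $F_i$ satisfy
$$|d_1-\nu|+|d_2-\nu|+|d_4-\lambda|\le C\log n.\tag{17}$$

We need two more relations:
$$F_1RF_1\approx0,\qquad F_2QF_2\approx r^{-1}F_2.\tag{18}$$
The first follows from $F_1RF_1\approx P_1ERE$ and $ERE=e_0e_0^T$. For the second, Lemma 3(b) gives $F_2QF_2\approx P_2EQEP_2\approx r^{-1}E_2^2\approx r^{-1}F_2$.

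Define
$$\widetilde T=X_\star+s(F_1+F_2+F_4)R_m,\qquad\widetilde\Phi=\sum_{i>K}\sigma_i(\widetilde T)^2 .$$
Since $K_3\ge4m_0$, both $T(s)-P_3R$ and $\widetilde T-P_3R$ have rank at most $K$. Thus $\sigma_{K+1}\le1$ for both $T(s)$ and $\widetilde T$. For $|s|\le S$, Mirsky's inequality gives
$$|\Phi(s)-\widetilde\Phi|\le2\|T(s)-\widetilde T\|_*\le C\log n.\tag{19}$$

The matrix $\widetilde T$ is block diagonal with respect to $P_0,\dots,P_4$. Block 0 has $K_0$ singular values of size at least $3$. Block 3 has $K_3$ equal to $1$. Block 4 has $d_4$ equal to $|s|$ and is otherwise zero. The two remaining blocks are
$$\widetilde T_1=3P_1R+sF_1R_m,\qquad\widetilde T_2=B(P_2-Q)R+sF_2R_m .$$

*2) The inner wall, $|s|=2$.* Block 1 has $K_1$ singular values of size at least $3-2$. Block 2 has at least $K_2$ of size at least $B-2$. So $\widetilde T$ has at least $K+d_4$ singular values of size at least $1$, and $\widetilde\Phi\ge d_4$.

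*3) The outer wall, $|s|=S$.* Block 1 acts as $3R$ on a subspace of dimension $K_1-d_1$.

By (18), $QF_2Q$ has at least $d_2-C\log n$ eigenvalues of size at least $1/(2r)$. Let $\mathcal W\subseteq\operatorname{range}Q$ be the corresponding eigenspace. Consider a unit vector $u=u_1+u_2$ with $u_1\in\operatorname{range}(P_2-Q)$ and $u_2\in\mathcal W$.

If $\|u_1\|_2\ge1/S$, then $\|\widetilde T_2u\|_2\ge B/S-S\ge1$. Otherwise $\|u_2\|_2\ge1/2$, and
$$\|\widetilde T_2u\|_2\ge\|Q\widetilde T_2u\|_2=S\|QF_2u\|_2\ge S\Big(\frac{1}{4r}-\frac1S\Big)=1 .$$
So block 2 has at least $K_2+d_2-C\log n$ singular values of size at least $1$. Counting over all blocks gives $\widetilde\Phi\ge d_4+d_2-d_1-C\log n$. With (17) and (19), Steps 2 and 3 prove the lower bound.

*4) The well, $40\le|s|\le110$.* For $v\in\operatorname{range}F_1$, put $u=Rv-(3/s)R_mv$. Then $\|u\|_2\ge(1-3/|s|)\|v\|_2$, and
$$\widetilde T_1u=-(9/s)RR_mv+sR_mF_1Rv .$$
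Let $\Pi_1$ project onto the $d_1$-dimensional space of these vectors $u$. By (18),
$$\|\widetilde T_1\Pi_1\|_F\le\frac{9\sqrt{d_1}}{|s|-3}+C\|F_1RF_1\|_F\le\tfrac14\sqrt{d_1}+C\sqrt{\log n}.$$
Thus block 1 has an approximation of rank at most $K_1-d_1$ with squared error at most $\nu/8+C\log n$.

Again by (18),
$$\|\widetilde T_2Q\|_F^2=|s|^2\operatorname{tr}(F_2QF_2)\le\nu/16+C\log n .$$
This bounds the squared error of approximating block 2 by $\widetilde T_2(P_2-Q)$, which has rank at most $K_2$.

Keep blocks 0 and 4, and discard $d_4-d_1$ singular values of block 3. This is possible because $0\le d_4-d_1\le K_3$. The resulting matrix has rank at most $K$, so
$$\widetilde\Phi\le d_4-d_1+\tfrac3{16}\nu+C\log n .$$
Now (8), (17) and (19) give $\Phi(s)\le\lambda-3\nu/4$. ∎

## APPENDIX B: PROOF OF PROPOSITION 2

First let $\varepsilon=0$. For $Z\in\overline{\mathcal R}$, put $y=\|Y(Z)\|_F^2$. By (5) and Lemma 4,
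$$2f(Z)\ge y-\|\mathcal G_\Gamma Y(Z)\|_F^2\ge y-C\delta\nu-C\delta(y-\lambda)_+.\tag{20}$$
The right side is increasing in $y$. Lemma 4 gives $y\ge m+1-C\nu$, so $2f\ge m+1-C\nu$ on $\overline{\mathcal R}$.

On $\partial\mathcal R$, either $y=4(m+1)$ or $|s(Z)|\in\{2,S\}$. In the latter case, the Eckart–Young theorem and Proposition 1 give $y\ge\Phi(s(Z))\ge\lambda-C\log n$. In both cases, (8) and (20) give $2f\ge\lambda-C\delta\nu$.

Noise changes $\sqrt{2f}=|\mathbf r|$ by at most $\sqrt{2n}\,\|\varepsilon\|_2\le n^{-1/2}$. It therefore lowers each of these two bounds by at most $C$. The stated inequalities follow from (8).

Finally, let $Z\in\mathcal U$ and $H=Z_U^HZ_U-Z_V^HZ_V$. Then $\|H\|\le2\sqrt{m+1}$ and $\|X(Z)\|\le\sigma_1+S+2\sqrt{m+1}$. The identity
$$Z_U(Z_U^HZ_U)Z_U^H=X(Z)X(Z)^H+Z_UHZ_U^H$$
gives $\|Z_U\|^2\le\|X(Z)\|+\|H\|$. The same bound holds for $Z_V$. Hence the closed set $\mathcal U$ is bounded as claimed. ∎

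## APPENDIX C: PROOF OF PROPOSITION 3

The point $Z'$ is balanced, and $X'=X(Z')$ is a best rank-$K$ approximation of the zero-filled matrix
$$G=\mathcal G_\Omega\mathcal Hx=T(s_0)-\Xi+\Xi',$$
where $s_0=-x_m^\star$, $\Xi=\mathcal G_\Gamma X_\star$ and $\Xi'=\mathcal G_\Omega\mathcal H\varepsilon$. By Lemmas 1 and 2,
$$40\le|s_0|\le110,\qquad\|\Xi\|_F^2\le C\delta\nu,\qquad\|\Xi'\|_F\le n^{-1/2}.$$

*1) Proof of (a).* Let $X''$ be a best rank-$K$ approximation of $T(s_0)$, and put $Y''=X''-T(s_0)$. Proposition 1 gives $\|Y''\|_F^2\le\lambda-3\nu/4$. Lemma 4 then gives $\|\mathcal G_\Gamma Y''\|_F^2\le C\delta\nu$, so
$$|\langle Y'',\Xi\rangle|=|\langle\mathcal G_\Gamma Y'',\Xi\rangle|\le C\delta\nu .$$
By the optimality of $X'$,
$$\|X'-G\|_F^2\le\|Y''+\Xi-\Xi'\|_F^2\le\lambda-\tfrac34\nu+C\delta\nu.\tag{21}$$
The operator $\mathcal A$ annihilates $\mathcal Hx-G$, and $q\lambda\le C$. Hence
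$$2f(Z')\le p^{-1}\|X'-G\|_F^2\le\lambda-2\nu/3 .$$

Inequality (21) also gives $\|X'-T(s_0)\|_F\le1.1\sqrt{m+1}$. In particular, $\|Z'\|^2=2\|X'\|\le Cm$. For $\|Z-Z'\|_F\le\rho$ and a small absolute $\rho$, it follows that
$$\|X(Z)-T(s_0)\|_F\le1.1\sqrt{m+1}+C\rho\sqrt m<2\sqrt{m+1}.$$
By (9), $Z\in\mathcal R$.

*2) Proof of (b).* By (3) and Lemma 1, $\|X_\star\|_*=nx_0^\star\le110n$. Therefore
$$\|X'\|_*\le\|T(s_0)\|_*+\sqrt K\,\|\Xi-\Xi'\|_F\le Cn,$$
and
$$\|Z^{\rm sp}-Z'\|_F=(p^{-1/2}-1)\sqrt{2\|X'\|_*}\le Cq\sqrt n=C\delta .$$

Next, $GG^H\preceq2X_\star X_\star^H+2\|G-X_\star\|^2I$, and $\|G-X_\star\|\le C\sqrt\nu$. The square root is operator monotone, so
$$Z_U'Z_U'^H\preceq(GG^H)^{1/2}\preceq\sqrt2\sum_ka_kg_kg_k^H+C\sqrt\nu\,I .$$
The matrix $\sum_ka_kg_kg_k^H$ has constant diagonal $x_0^\star\le110$. The same argument applies to $Z_V'$. Thus
$$\|Z'\|_{2,\infty}^2\le C\sqrt\nu\le K\sigma_1/n,$$
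since $K\sigma_1/n\ge\nu/C$ and $\nu\to\infty$.

*3) Proof of (c).* We first show that $W=\mathcal A(X'-G)$ satisfies $\|W\|\le C\sqrt\nu$.

Put $Y=X'-T(s_0)=X'-G-\Xi+\Xi'$. By (21), $\|(\mathcal I-\mathcal G_\Gamma)Y\|_F^2\le\lambda$. This implies $(\|Y\|_F^2-\lambda)_+\le\|\mathcal G_\Gamma Y\|_F^2$. Inserting it in Lemma 4 and absorbing the resulting term gives $\|\mathcal G_\Gamma Y\|_F^2\le C\delta\nu$. Consequently $\|\mathcal G_\Gamma(X'-G)\|_F\le C\sqrt\nu$.

By Proposition 1,
$$\|X'-G\|=\sigma_{K+1}(G)\le1+\|\Xi-\Xi'\|\le C\sqrt\nu .$$
Now write
$$\mathcal A=\mathcal I-\mathcal G_{\{m\}}-\mathcal G_\Gamma+(p^{-1}-1)\mathcal G_\Omega .$$
The map $\mathcal G_{\{m\}}$ does not increase the spectral norm, and $(p^{-1}-1)\|X'-G\|_F\le1$. This proves the bound on $W$.

Let $D=Z-Z'$, $\mathbf r=\mathbf r(Z)$, $\mathbf r'=\mathbf r(Z')$ and $\mathbf b=\mathbf b(D)$. Because the residual map is quadratic, its derivative at $Z$ in the direction $D$ equals $\mathbf r-\mathbf r'+\mathbf b$. Hence
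$$\begin{aligned}
\langle\nabla f(Z),D\rangle&=f(Z)-f(Z')+\tfrac12|\mathbf r-\mathbf r'|^2+\langle\mathbf r-\mathbf r',\mathbf b\rangle+\langle\mathbf r',\mathbf b\rangle\\
&\ge f(Z)-f(Z')-\tfrac12|\mathbf b|^2+\langle\mathbf r',\mathbf b\rangle .
\end{aligned}$$
Since $Z'$ is balanced, $\langle\mathbf r',\mathbf b\rangle=\langle W,D_UD_V^H\rangle\ge-\|W\|\,\|D\|_F^2$. Together with $|\mathbf b|\le\|D\|_F^2\le1$, this proves (c). ∎
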